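\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\Z}{\mathbb Z}

\title{MMS Allocation for Chores with $\tO(n^{1/3})$ Disposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible chores cannot always be divided so that every agent stays within her maximin share (MMS). One remedy is to leave a few chores unassigned while keeping the original shares. For $n\ge4$ agents with nonnegative additive costs, Ma and Wu (2026) showed that $n-3$ disposals suffice, and Lin, Wu and Zhou (2026) lowered this to $\tO(n^{3/4})$. We prove that $n^{1/3}(\log n)^{O(1)}$ disposals suffice in the same setting, however many chores there are. The result is existential and asymptotic. Its proof combines iterative rounding, a fixed-point argument over prices, and a sumset inequality on the circle.
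\end{abstract}

\section{Introduction}

An online platform that hands out moderation tickets or labeling jobs must decide who does which task, and its workers disagree about how burdensome each task is. Tasks cannot be split, so there may be no way to assign all of them and treat everyone fairly. The platform can usually postpone some tasks. It would like this backlog to stay small as its workforce and workload grow.

The standard benchmark here is the \emph{maximin share} (MMS) of Budish~\cite{budish}. For chores, an agent's MMS is the cost of the worst bundle in the best $n$-partition she can propose. Even with additive costs, there may be no complete allocation that keeps all agents within their shares~\cite{aziz}. Much work therefore relaxes the shares by a factor. The factor $11/9$~\cite{huanglu} was improved to $13/11$~\cite{huangsegal}, and every fixed factor above $1$ is achievable once $n$ is large~\cite{linetal}.

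Barman, Rammohan and Sethia~\cite{barman} keep the shares exact and discard chores instead. For $m$ chores with additive costs they need $2m/11+n$ disposals. Ma and Wu~\cite{mawu} removed the dependence on $m$, proving that $n-3$ disposals suffice for $n\ge4$, and asked for a sublinear bound. Lin, Wu and Zhou~\cite{lwz} obtained $\tO(n^{3/4})$, where $\tO$ hides factors polylogarithmic in $n$. This is the best earlier bound that we know. Independent random choices by $n$ agents typically produce errors of order $\sqrt n$, which suggests the next question.
\begin{quote}
\emph{Do far fewer than $\sqrt n$ disposals suffice, regardless of the number of chores?}
\end{quote}

\subsection{Our Results}

We answer this question positively.

\begin{theorem*}[Main result]
There is an absolute constant $C$ such that every chore instance with $n\ge2$ agents and nonnegative additive costs has an allocation that gives each agent her original MMS guarantee and leaves $O(n^{1/3}\log^C n)$ chores unassigned.
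\end{theorem*}

If every chore costs at most $1$, assigning the leftover chores arbitrarily shows that a total subsidy of $\tO(n^{1/3})$ restores MMS in a complete allocation. The corresponding bound in~\cite{lwz} is $\tO(n^{3/4})$. Our constant $C$ is large, so the bound $n-3$ remains better for small $n$. We claim neither a polynomial-time algorithm nor the ex-ante guarantee of~\cite{lwz}.

Our proof separates two kinds of agents. A \emph{steep} agent has so many different chore costs that she can tune her load precisely by swapping chores. A \emph{flat} agent has a cost function close to a step function with few steps. For flat agents we use prices to select bundles that can be rounded with little error. Together these arguments lose a factor polylogarithmic in $m$. We remove it by compressing any instance to one with $n^{O(\log n)}$ items.

Several ingredients come from earlier work. Rounding a configuration program while controlling prefix counts goes back to Karmarkar and Karp~\cite{kk}, and was applied to MMS by Feige and Grinberg~\cite{fg}. We use it in the style of Beck and Fiala~\cite{bf}. Setting aside agents to absorb rounding errors is an idea used in~\cite{lwz}. The contrast between dense subset sums and an approximate common divisor is familiar from the subset sum problem~\cite{bw}. Our analysis of flat agents works modulo the price of one item, as in Gomory's group relaxation~\cite{gomory}.

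\subsection{Further Related Work}

For goods, the analogue of disposal is duplication. Akrami et al.~\cite{akrami} show that $n-2$ copies suffice for additive valuations, and Ma and Wu~\cite{mawu} obtain $n-3$. There are also bounds that depend on $m$, namely $O(m\sqrt{\log n/n})$~\cite{eg} and $O(m\log^2 n/n)$~\cite{fg}. Farhat~\cite{farhat} proves that no constant number of copies suffices, and that $O(\log n)$ copies do when the MMS partitions consist of triples.

Ordinal approximations compute the shares with a different number of bundles, for chores~\cite{ghs,lwz} and for goods~\cite{eg,fg}. They amount to discarding or copying whole bundles. A bundle can contain arbitrarily many items, so these results do not directly bound the number of disposals in terms of $n$.

\section{Preliminaries}

There are $n$ agents and a set $M$ of $m$ chores, also called items. Agent $i$ has a nonnegative additive cost function $c_i$.

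\begin{definition}[MMS]
The MMS of agent $i$ is $\mu_i=\min\max_h c_i(P_h)$, with the minimum taken over partitions $(P_1,\dots,P_n)$ of $M$. A minimizer is an \emph{MMS partition}. An \emph{MMS allocation with $K$ disposals} consists of disjoint bundles $X_1,\dots,X_n$ with $c_i(X_i)\le\mu_i$ that omit at most $K$ chores.
\end{definition}

We use the standard \emph{ordering reduction}~\cite{bl,huanglu}. Let each agent rank the items from costliest to cheapest, and suppose that some of the ranks are distributed among the agents. Go through these ranks from last to first, and let each owner pick her cheapest remaining item. Every agent gets as many items as she had ranks, at no greater cost. We may therefore assume that all agents rank the chores identically.

\begin{definition}[List Instance]
In a \emph{list instance}, $M$ is split into at most three ordered lists, and every $c_i$ is nonincreasing along each list. A \emph{prefix} is a nonempty initial segment of one list. A \emph{pattern} is a nonnegative integer vector indexed by $M$.
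\end{definition}

We identify sets with their indicator vectors, extend costs linearly, and write $x(S)=\sum_{j\in S}x_j$. The vector $u$ has all entries equal to $1/n$. We write $x\succeq_K y$ if $x(S)\ge y(S)-K$ for every prefix $S$, and call $K$ the \emph{deficit}. If $x\succeq_0y$, we say that $x$ \emph{dominates} $y$. In that case $c_i(x)\ge c_i(y)$ by summation by parts. We need three facts.
\begin{itemize}
\item[(F1)] For $z\ge0$, let $\lfloor z\rfloor$ be the pattern with $\lfloor z(S)\rfloor$ items in each prefix $S$. Then $z\succeq_0\lfloor z\rfloor\succeq_1z$.
\item[(F2)] Suppose patterns satisfy $\sum_iB_i\succeq_KY$ for a set $Y$ and an integer $K$. After deleting the first $K$ items of $Y$ in each list, the rest splits into sets $X_i$ dominated by $B_i$. Indeed, in each list, match the $s$-th remaining item to the $s$-th item of $\sum_iB_i$.
\item[(F3)] Every fractional partition of a list is the expectation of a random partition in which each agent's count in each prefix is the floor or ceiling of her fractional count~\cite{bckm}. Her cost is then within one largest item of her fractional cost. Her set without its first item is dominated by her fractional share.
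\end{itemize}

The next lemma is a version of the Beck--Fiala argument~\cite{bf}.

\begin{lemma}\label{lem:round}
Suppose finitely many players each have a lottery over finitely many options. Each option carries a vector of $\ell_1$-norm at most $A$, and $k$ further numbers. The lotteries can be changed, without enlarging their supports, so that at most $2k$ players remain random, the expected total of each of the $k$ numbers is unchanged, and each coordinate of the expected total vector changes by at most $4A$.
\end{lemma}
\begin{proof}
Let $v$ be the number of probabilities strictly between $0$ and $1$. They belong to at most $v/2$ players. Call a coordinate active if its absolute values over these $v$ options sum to more than $4A$. Suppose $v>4k$. Fewer than $v/4$ coordinates are active, so the players, the active coordinates and the $k$ numbers impose fewer than $v$ linear equations. Move the $v$ probabilities subject to these equations until one reaches $0$ or $1$, and repeat until $v\le4k$. A coordinate changes only after it becomes inactive, and then by at most $4A$ in total.
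\end{proof}

When all list lengths are powers of two, repeated halving of the lists produces the \emph{dyadic intervals}. Let $L\ge\log_2m+2$ be an integer.

\begin{corollary}\label{cor:cells}
Partition $M$ into dyadic intervals $J$ with capacities $b_J>0$. Suppose each option is a vector $z\ge0$ of \emph{weight} $\sum_Jz(J)/b_J\le A$. Then Lemma~\ref{lem:round} holds with this error bound: the expected total changes by at most $4AL^2b_J$ on each initial or final segment of each $J$.
\end{corollary}
\begin{proof}
Use a coordinate $z(J')/b_J$ for every dyadic $J'\subseteq J$. The resulting vectors have norm at most $AL$, and each segment is a disjoint union of at most $L$ dyadic intervals.
\end{proof}

\begin{definition}[Steep Intervals and Cells]
Let $h$ be nonincreasing along each list, and let $\osc_h(I)=\max_Ih-\min_Ih$. A dyadic interval $I$ is \emph{$\gamma$-steep} for $h$ if $u(I)\osc_h(I)>\gamma$. We write $\st(h,\gamma)$ for the number of such intervals. The \emph{$\gamma$-cells} of $h$ are the maximal dyadic intervals that are not $\gamma$-steep.
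\end{definition}

We call $u(I)$ the \emph{mass} of $I$. Parents of steep intervals are steep, and singletons are not steep. Hence the cells partition $M$, and there are at most $\st(h,\gamma)+3$ of them.

\section{Allocation Framework}\label{sec:frame}

\paragraph{Small Bundles.}
Let each agent choose a uniformly random bundle of her MMS partition. Every chore is then covered once in expectation. If all these bundles have at most $b$ chores, Corollary~\ref{cor:cells} with a single interval, followed by (F2), gives $O(bL^2)$ disposals. Larger bundles cause larger errors. We will confine these errors to cells, inside which replacing one chore by another matters little.

\begin{theorem}\label{thm:main}
Every instance with $n\ge2$ agents and nonnegative additive costs has an MMS allocation with $\tO(n^{1/3})$ disposals.
\end{theorem}

We derive this in Section~\ref{sec:compress} from the following theorem. The margin $\eps$ in it will pay for the small inaccuracies of the compression.

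\begin{theorem}\label{thm:list}
Consider a list instance with $m$ items, an integer $n\ge12$, and a set $N$ of at most $n$ agents. Each agent $i$ has a threshold $\mu_i$ and a partition of $M$ into $n$ \emph{witness} bundles of cost at most $\mu_i$. Put $\eps=1/(n^3m)$. Call a pattern \emph{safe} for $i$ if it costs at most $(1-\eps)\mu_i$, and \emph{admissible} if it is safe or is one of her witnesses. Then there are admissible patterns $B_i$ with
\[
\sum_{i\in N}B_i\succeq_K|N|\,u,\qquad K=n^{1/3}\log^{O(1)}(nm).
\]
\end{theorem}

\paragraph{Preparation.}
Append zero-cost items so that every list length is a power of two and at least $n$. Put them in one witness of each agent, and delete them from all patterns at the end. From now on $m$ is the padded size and $\eps$ keeps its value, so $\eps m\le1/n$. Let $L$ be the maximum of $\lceil\log_2m\rceil+2$ and a sufficiently large absolute integer. Constants hidden in $O(\cdot)$ do not depend on this integer.

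Suppose that $g\ge L^{90}$ agents have no pattern yet. Set
\[
t=\lceil g^{1/3}\rceil\ge L^{30},\qquad \tau=L^{30}/t^2,\qquad r=\lceil\tau n\rceil .
\]
For these agents, lower the costs of the first $r$ items of each list to the cost of its $r$-th item. Lower $\mu_i$ to the largest new cost of a witness. Agents whose costs are now all zero form one class, and each of them can take the pattern $M$.

Scale the other agents so that $c_i(u)=1$, and let $\kappa_i\in[n/m,n]$ be the largest item cost. Then $1\le\mu_i\le m\kappa_i$. Agent $i$ has a set $R_i$ of $r$ items that each cost $\kappa_i$, and $\tau\le u(R_i)\le2\tau$. Let $d_i$ be the least $d\in\{t,2t,4t,\dots\}$ such that
\[
d\ge t^2\qquad\text{or}\qquad \st(c_i,\kappa_i/d^2)\le L^9d .
\]
Agent $i$ is \emph{flat} if $d_i=t$, and \emph{steep} otherwise. Group the agents by $d_i$ and $\lceil\log_2\kappa_i\rceil$. There are at most $2L^2$ classes in all, so a largest class $G$ satisfies $t^3/L^3\le|G|\le t^3$. The next two sections prove the following lemmas for the modified costs.

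\begin{lemma}\label{lem:steep}
If $G$ is a class of steep agents, it has admissible patterns with $\sum_{i\in G}B_i\succeq_{L^{31}t}|G|u$.
\end{lemma}

\begin{lemma}\label{lem:flat}
The same holds if $G$ is a class of flat agents.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Choose patterns for $G$ as above. In each pattern that is not a witness, replace every item among the first $r$ of a list by the $r$-th item. The pattern is then safe for the original costs. Only prefixes $S$ shorter than $r$ are affected, and these have $|G|u(S)\le g\tau\le L^{30}t$. So the deficit is still at most $L^{31}t$.

Remove $G$, restore the original costs and thresholds, and repeat. After $O(L^3)$ rounds fewer than $L^{90}$ agents remain. Each of them takes the safe pattern $\lfloor(1-\eps)u\rfloor\succeq_2u$. The deficits add up to $O(L^{34}n^{1/3}+L^{90})$.
\end{proof}

\section{Existence of Patterns for Steep Agents}

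\paragraph{Overview.}
We first show that steep agents can round fractional bundles while wasting very little capacity. We then use a small group of them to absorb the rounding errors of the others. In this section all agents of $G$ have $d_i=d\in(t,2t^2)$ and $\kappa_i\in(\kappa/2,\kappa]$. We put $\delta=\kappa/d$.

A \emph{swap} is a pair $(j,j')$ of items of one list, with $j$ before $j'$. Its \emph{size} for agent $i$ is $c_i(j)-c_i(j')$.

\begin{lemma}\label{lem:reserve}
Each $i\in G$ has a finite family of lotteries over swaps whose expected total item vector is at most $16u/L^3$. Every choice of one swap from each lottery, called a \emph{reserve}, has two properties.
\begin{itemize}
\item[(a)] Its items cost at most $8/L^3$ in total to each agent of $G$.
\item[(b)] The sums $\sum\pm\frac12(c_i(j)-c_i(j'))$ over its swaps come within $\delta$ of every number in $[-L^3\kappa/4,L^3\kappa/4]$.
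\end{itemize}
Moreover, $\kappa\le1$.
\end{lemma}
\begin{proof}
By the minimality of $d$, we have $\st(c_i,\kappa/d^2)>L^9d/2$. So some list contains $D=L^7d$ disjoint intervals of a common mass $a$, each with $c_i$-oscillation above $w=\kappa/(d^2a)$. Since $Dw\le\kappa$, we have $da\ge1$. Let $J_1,\dots,J_{D/2}$ be the last half of these intervals, in order. They are preceded by mass at least $Da/2$. Hence each of their items costs at most $2/(Da)$ to every agent of $G$.

Let $h\le d$ be a power of two. Call $l\le D/2-h-1$ \emph{good} if $c_i$ drops by at most $h\delta$ from the start of $J_l$ to the end of $J_{l+h+1}$. These drops sum to at most $(h+2)\kappa$. So at most $3d$ indices are not good, and at least $D/4$ are good. Draw a uniform good $l$ and a uniform pair in $J_l\times J_{l+h+1}$. This swap has size in $[hw,h\delta]$, and its expected vector is at most $8u/(Da)$.

For each $h$, take $\lceil L^3da\rceil$ copies of this lottery. There are at most $2L^4da$ lotteries, which gives the bound on the expectation and (a). The swaps of scale $h$ have total size at least $L^3h\delta$. If we order the swaps by scale, each size is therefore at most $\delta$ plus the sum of the earlier sizes. By induction, consecutive subset sums differ by at most $\delta$. The total size is at least $L^3\kappa/2$, which gives (b). Comparing this total with (a) gives $\kappa\le1$.
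\end{proof}

\begin{lemma}\label{lem:fluid}
Let $H\subseteq G$ with $|H|\ge L^3d$. Suppose vectors $z_i\ge u/2$ satisfy $c_i(z_i)\le\mu_i+1/8$ for $i\in H$, and $\sum_{i\in H}(\mu_i-c_i(z_i))\ge L|H|\delta$. Then there are safe patterns with $\sum_{i\in H}B_i\succeq_{13L^2}\sum_{i\in H}z_i$.
\end{lemma}
\begin{proof}
Number the agents $1,\dots,|H|$. An agent's \emph{load} is the cost of what she currently holds, initially $z_i$.

\emph{Choosing reserves.} Attach two copies of agent $i$'s family of lotteries to each link $(i,i+1)$. Agents $i$ and $i+1$ each give up half of the expected item vector of these lotteries. Select all swaps by Lemma~\ref{lem:round} with $k=0$. The vector of a swap records its number of items in each dyadic interval, and also $(c_i+c_{i+1})(\{j,j'\})/(4\kappa)$. Its norm is at most $3L$. The two agents of a link each hold half of every selected item. The total coverage of any prefix falls by at most $12L^2$, and the total load rises by at most $24L\kappa$. Outside the reserves, each agent still holds at least $u/4$.

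\emph{Paying for disagreement.} To \emph{orient} a reserve is to give one item of each swap to each of its two agents. The \emph{mismatch} of a reserve is half the sum, over its swaps, of the absolute difference between the two agents' sizes. Any orientation changes the sum of their loads by at most the mismatch, and some orientation lowers this sum by exactly the mismatch. On each link, orient the reserve of larger mismatch in this favorable way. Let $e_i$ be the mismatch of the other reserve on link $(i,i+1)$, and let $e_0=0$.

Call the load of $i$ plus $e_{i-1}+4\delta$ her \emph{padded load}. Since $|H|\delta\ge L^3\kappa$, the padded loads sum to at most
\[
\sum_ic_i(z_i)+24L\kappa+4|H|\delta\le\sum_i\mu_i .
\]
By Lemma~\ref{lem:reserve}(a), each is at most $\mu_i+1/4$. All agents value $u$ at $1$ and hold at least $u/4$. So we can transfer multiples of $u$ until every padded load is at most $\mu_i$.

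\emph{Rounding the rest.} In each list, cut the total mass held outside the reserves into consecutive unit slots, and drop the last incomplete slot. Replace the content of each slot by its last item. This adds at most $1$ to the deficit and raises no load. Treat each slot as a player who chooses an owner, with probabilities given by the agents' shares of it. Apply Lemma~\ref{lem:round} with $k=0$ and one coordinate per dyadic block of agents, recording the cost incurred in that block divided by $\kappa$. For every $i$, the total load of agents $1,\dots,i$ changes by some $E_i$ with $|E_i|\le4L^2\kappa$.

\emph{Correcting the loads.} Let $E'_i=E_i-iE_{|H|}/|H|$, so $E'_0=E'_{|H|}=0$ and $|E'_i|\le8L^2\kappa$. By Lemma~\ref{lem:reserve}(b), orient the remaining reserve on link $(i,i+1)$ so that the load of $i$ changes by an amount within $\delta$ of $-E'_i$. The load of $i+1$ then changes by at most $E'_i+\delta+e_i$. Over the last two steps, the load of $i$ rises by at most
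\[
(E_i-E_{i-1})-E'_i+E'_{i-1}+2\delta+e_{i-1}=E_{|H|}/|H|+2\delta+e_{i-1}\le3\delta+e_{i-1}.
\]
Her pattern costs at most $\mu_i-\delta$. It is safe because $\eps\mu_i\le\eps m\kappa\le\kappa/n\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steep}]
Let $\rho=L^9d/t^2$. If $\rho>1/4$, apply Lemma~\ref{lem:fluid} to $H=G$ with $z_i=u-R_i/(2n)$. Each agent has slack at least $\tau\kappa/4\ge L\delta$, and the deficit is at most $\tau|G|+13L^2$. So assume $\rho\le1/4$. Then $d<t^2$, and hence $\st(c_i,\kappa/d^2)\le L^9d$ for all $i\in G$.

\emph{Cells.} Choose $n_0=\lceil\rho|G|\rceil\ge L^6td$ agents as \emph{absorbers}. In this proof, a cell is a maximal dyadic interval $I$ that is $(\kappa/d^2)$-steep for at most half of the absorbers. At most $2L^9d$ intervals are steep for more than half, so there are at most $3L^9d$ cells. Let $A_I$ be the set of absorbers for whom $I$ is not steep, and let $\bar c_I$ be their average cost for the first item of $I$.

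Split each cell into its first half, the next quarter, and so on, ending with singletons. Give each resulting interval $J$ the capacity $n_0u(J)/L^3$, and let $\omega$ denote weight as in Corollary~\ref{cor:cells}. Then $\omega(u)\le3L^{13}d/n_0\le\rho/2$.

\emph{Lotteries.} Let $i$ be a non-absorber. Call a witness of $i$ \emph{bad} if it has weight above $1$ or meets $R_i$. The fraction $\beta_i$ of bad witnesses is at most $\omega(u)+2\tau\le\rho$. Agent $i$ chooses each other witness with probability $(1-\rho)/n$. With the remaining probability $\pi_i=\rho+(1-\rho)\beta_i\le2\rho$ she chooses the \emph{fractional option}
\[
z_i=\frac1{\pi_i}\Bigl(\rho u+\frac{1-\rho}{n}\Bigl(\sum_{B\text{ bad}}B-R_i\Bigr)\Bigr).
\]
We have $u/2\le z_i\le u/\rho$, so $\omega(z_i)\le1$. Also $\mu_i-c_i(z_i)\ge(1-\rho)\tau\kappa_i/\pi_i\ge L^{20}\delta$. Her expected vector covers $u$ with deficit $2\tau$.

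Apply Corollary~\ref{cor:cells}, preserving the expected number of fractional options and the expected total of $\sum_I\bar c_Iz(I)$. At most four agents remain random. Let $n_1$ agents settle on the fractional option, so $n_1\ge\rho(|G|-n_0)-4\ge n_0/3$. Let $E$ be the old expected total vector minus the new one. Then $\sum_I\bar c_IE(I)=0$. A final segment $U$ of a cell meets intervals $J$ of total mass at most $2u(U)$. Therefore
\begin{equation}\label{eq:suffix}
|E(U)|\le\gamma n_0u(U),\qquad\text{where }\gamma=8/L .
\end{equation}

\emph{Absorbing the error.} Each absorber starts with $u$. In each cell $I$, the agents of $A_I$ jointly give up $\gamma n_0u$ on $I$ and take $\gamma n_0u(I)+E(I)\ge0$ copies of its first item, sharing both equally. Call the resulting vectors $z_i$. Their total changes by $E(I)$ on $I$. By \eqref{eq:suffix}, it changes by at most $E(U)$ on each proper final segment $U$. So their total dominates $n_0u+E$.

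Each absorber has $z_i\ge(1-2\gamma)u$, and her cost rises by at most $4\gamma(1+3L^9d\cdot\kappa/d^2)\le1/8$. The total cost of the absorbers rises by at most
\[
\sum_I\bigl(\bar c_IE(I)+\gamma n_0\kappa/d^2\bigr)\le L^9n_0\delta .
\]
The absorbers and the $n_1$ fractional agents thus have total slack at least $L^{20}n_1\delta-L^9n_0\delta\ge L(n_0+n_1)\delta$. Apply Lemma~\ref{lem:fluid} to them. An agent who is still random, with expected vector $z$, takes the safe pattern $\lfloor(1-\eps)z\rfloor\succeq_2z$. The total deficit is at most $2\tau|G|+13L^2+8\le L^{31}t$.
\end{proof}

\section{Existence of Patterns for Flat Agents}

\paragraph{Overview.}
We seek lotteries over patterns of small weight that cover each prefix with enough excess to survive rounding. We first meet this requirement on average under any one distribution over prefixes. A fixed-point argument then handles all prefixes together.

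\medskip
Let $T=t^2$. A probability distribution $\pi$ over prefixes defines \emph{prices} $p_j=\sum_{S\ni j}\pi_S\in[0,1]$, which are nonincreasing along each list. Consider the $(1/T)$-cells of $p$. Let $D$ be their number, and let $T_p=\max\{T,D\}$. An item $j$ in cell $I$ has weight
\[
\omega_j=\frac1{100\,T_p\,u(I)} .
\]
Then $\omega(u)\le1/100$. Each cell is a whole list or has a steep parent, so $u(I)\ge1/(2T)$ and $\omega_j\le1/50$. A pattern $B$ is \emph{light} if $\omega(B)\le3$.

\begin{lemma}\label{lem:price}
Every flat agent has a light admissible pattern $B$ with
$p(B)-p(u)\ge L^9D^2/t^4-2\tau$.
\end{lemma}

Fix the agent and drop her index. Let $V\ge0$ be the largest price of a light admissible pattern, and let $s=V-p(u)$. Consider the linear program
\[
\Phi=\max\{p(x):x\ge0,\ c(x)\le\mu,\ \omega(x)\le1\},
\]
and put $F=\Phi-V$. By duality, there are $\lambda,\theta\ge0$ with $\Phi=\lambda\mu+\theta$ and $f:=\lambda c+\theta\omega-p\ge0$. For $u$ and for every witness $B$, this gives
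\begin{equation}\label{eq:dual}
f(u)+0.99\,\theta\le F+s,\qquad V-p(B)\ge f(B)-F-\theta\omega(B).
\end{equation}

We show that a large gap $F$ forces the prices of the useful items into a few short intervals. The tool is the inequality of Raikov~\cite{raikov}; see also Kneser~\cite{kneser}. It states that nonempty compact subsets $X,Y$ of a circle group of measure $1$ satisfy $|X+Y|\ge\min\{1,|X|+|Y|\}$.

\begin{claim}\label{clm:sumset}
Suppose $F>\max\{s,1/T\}$, and let $e_j=f_j/F+\omega_j+c_j/\mu$. Then $F\le3$ and $\theta\le3F$. For all $a,y>0$, only $O(1/F+yTa)$ cells of mass $a$ contain an item with $e_j\le y$.
\end{claim}
\begin{proof}
By \eqref{eq:dual}, $\theta\le3F$. Since $\Phi=p(u)+F+s\le m/n+2F$, we have $\eps\Phi\le F/100$. Take an optimal vertex $x$. It is supported on at most two items, which we call $1$ and $2$, with $x_1p_1\ge\Phi/2>0$ and possibly $x_2=0$. By complementary slackness, $f$ vanishes on the support of $x$, and $\theta\omega(x)=\theta$. Let $z_l=\lfloor(1-\eps)x_l\rfloor$. The pattern $(z_1,z_2)$ is light and safe, so
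\begin{equation}\label{eq:floor}
V\ge z_1p_1+z_2p_2\ge\Phi-F/100-2 .
\end{equation}
Hence $F\le3$.

We claim that $P=\{p_j:e_j\le y\}$ is covered by at most $30/F$ intervals of total length at most $600y$. For $y\ge1/200$, use $[0,1]$. Otherwise let $k=\lfloor1/(100y)\rfloor$ and $\nu=F/(10k)$. Suppose that the image of $P+[0,\nu]$ fills at least a $1/k$ fraction of the circle $\mathbb R/p_1\Z$. By Raikov's inequality, its $k$-fold sum is the whole circle. So there are a pattern $Y$ of $k$ items with $e(Y)\le1/100$ and an integer $z$ such that
\[
V+0.6F\le p(Y)+zp_1+z_2p_2\le V+0.7F .
\]
Here $p(Y)\le\lambda c(Y)+\theta\omega(Y)\le\Phi/100$, while $z_2p_2\le\Phi/2$ and $V+0.6F\ge0.6\Phi$. Thus $0<z\le2x_1$. Comparing with \eqref{eq:floor} also gives $z\ge z_1-x_1/50$.

Let $B$ consist of $Y$, $z$ copies of item $1$ and $z_2$ copies of item $2$. Then $B$ is light, and $\omega(B)\ge\omega(x)-\eps-3/50\ge\omega(x)-0.07$. Therefore
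\[
\lambda c(B)=p(B)+f(Y)-\theta\omega(B)\le(\Phi-0.3F)+0.01F-\theta+0.21F=\lambda\mu-0.08F .
\]
So $\lambda>0$, and $B$ is safe because $\eps\lambda\mu\le F/100$. But $p(B)>V$, a contradiction.

The set $P+[0,\nu]\subseteq[0,2]$ therefore has length at most $(2/p_1+1)p_1/k\le3/k\le600y$. Cover $P$ greedily by disjoint intervals $[v,v+\nu]$ with $v\in P$. At most $3/(k\nu)=30/F$ intervals are used, as claimed.

Finally, a cell of mass $a$ that is not a whole list has a parent with $p$-oscillation above $1/(2Ta)$. In one list, the items priced in an interval of length $\ell$ are consecutive, so they meet at most $2+2Ta\ell$ such parents. Sum this over the lists and the covering intervals.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Let $\bar s=s+L^2/T$. We first prove that
\begin{equation}\label{eq:top}
\bar s\ge0\qquad\text{and}\qquad\lambda\kappa\le40+2\bar s/\tau .
\end{equation}
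The items of cost $\kappa$ have mass at least $\tau$, and they satisfy $f_j\ge\lambda\kappa-1$. If $F\le\max\{s,1/T\}$, then \eqref{eq:dual} gives $s\ge-1/T$ and $f(u)\le2\bar s$, and \eqref{eq:top} follows.

Otherwise Claim~\ref{clm:sumset} applies. Let $A=\{j:e_j\le12\omega_j\}$. For each of the at most $L$ possible masses, $O(1/F)$ cells meet $A$. So $\omega(A)/n=O(L/(FT))$. By \eqref{eq:dual}, a light witness $B$ has $V-p(B)\ge\max\{0,f(B)-39\}$. Any other witness has $f(B)\ge F(e(B)-2\omega(B))$, and hence
\[
V-p(B)\ge f(B)-5F\omega(B)\ge\tfrac12f(B)+F\bigl(\tfrac12e(B)-6\omega(B)\bigr)\ge\tfrac12f(B)-6F\omega(B\cap A).
\]
In both cases $V-p(B)\ge\frac12\sum_{j\in B}\max\{0,f_j-39\}-6F\omega(B\cap A)$. Averaging over the witnesses gives $s\ge\frac\tau2\max\{0,\lambda\kappa-40\}-O(L/T)$, which proves \eqref{eq:top}.

Next we prove that
\begin{equation}\label{eq:D}
D^2=O(L^{20}t^2)\,(1+\lambda\kappa+t\bar s).
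\end{equation}
Suppose first that $F>\max\{s,1/t\}$. Then $e(u)\le4$ by \eqref{eq:dual}. If there are $D_a>0$ cells of mass $a$, at least half of them contain an item with $e_j\le8/(D_aa)$. Claim~\ref{clm:sumset} gives $D_a=O(t+T/D_a)$. So $D_a=O(t)$ and $D=O(Lt)$.

Suppose instead that $F\le\max\{s,1/t\}$. By \eqref{eq:dual},
\[
\varphi:=\sum_ju_j|\lambda c_j-p_j|\le f(u)+\theta\omega(u)\le2\bar s+1/t .
\]
The agent is flat, so $c$ has $D_c\le2L^9t$ cells $J$ at threshold $\kappa/T$. Let $\varphi_J=\min_v\sum_{j\in J}u_j|p_j-v|$. Then $\sum_J\varphi_J\le\varphi+D_c\lambda\kappa/T$. Suppose $J$ contains $k$ intervals of mass $a$ that are $(1/T)$-steep for $p$. Prices in the first $\lfloor k/3\rfloor$ of them exceed prices in the last $\lfloor k/3\rfloor$ by at least $\lfloor k/3\rfloor/(Ta)$. So $\varphi_J\ge\lfloor k/3\rfloor^2/T$, and $k\le3+3\sqrt{T\varphi_J}$. At most $L^9t$ dyadic intervals lie in no $J$. Summing over $a$ and $J$ and using the Cauchy--Schwarz inequality, we get
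\[
D=O\Bigl(LD_c+L\sqrt{D_c(T\varphi+D_c\lambda\kappa)}\Bigr).
\]
This proves \eqref{eq:D}.

Since $t\le1/\tau$, \eqref{eq:top} and \eqref{eq:D} give $D^2\le L^{21}t^2(1+\bar s/\tau)$. Thus $s\ge\bar s-\tau\ge L^9D^2/t^4-2\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
For each $\pi$, choose patterns $B_i$ for $i\in G$ by Lemma~\ref{lem:price}. Let $\sigma(S)=T_pu(I)$ if the prefix $S$ contains some but not all items of a cell $I$, and let $\sigma(S)=0$ otherwise. Define
\[
v_\pi(S)=\sum_{i\in G}B_i(S)-|G|u(S)-L^3\sigma(S)-8D+3L^{30}t .
\]
We have $\sum_S\pi_S\sigma(S)=\sum_IT_pu(I)\osc_p(I)\le D+D^2/T$. Using $t^3/L^3\le|G|\le t^3$ and $D\le t+D^2/t$, we obtain
\[
\langle\pi,v_\pi\rangle\ge L^6D^2/t+L^{30}t-L^3(D+D^2/T)-8D\ge0 .
\]

We now use the usual fixed-point argument for market equilibria. The vectors $v_\pi$ take finitely many values. Let $\Gamma(\pi)$ be the convex hull of the values taken in every neighborhood of $\pi$. This correspondence has nonempty convex values and a closed graph, and $\langle\pi,v\rangle\ge0$ for $v\in\Gamma(\pi)$. By Kakutani's theorem~\cite{kakutani}, the correspondence
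\[
(\pi,v)\mapsto\operatorname*{arg\,min}_{\pi'}\langle\pi',v\rangle\times\Gamma(\pi)
\]
has a fixed point $(\pi^*,v^*)$. Then $\min_Sv^*(S)=\langle\pi^*,v^*\rangle\ge0$. Moreover, $v^*$ is a convex combination of vectors $v_\pi$ with $\pi$ as close to $\pi^*$ as we wish. The same combination gives each agent a lottery over admissible patterns.

Call the $(1/(2T))$-cells of the prices $p^*$ \emph{final}. Let $D^*$ be their number, and let $T^*=\max\{T,D^*\}$. Take the distributions $\pi$ so close to $\pi^*$ that $u(I)|\osc_p(I)-\osc_{p^*}(I)|\le1/(2T)$ for every dyadic $I$. Each final cell $J$ then lies in a cell $I$ of $p$. The quarters of $I$ are not $(1/(2T))$-steep for $p^*$, so $u(J)\ge u(I)/4$. It follows that $D\le D^*\le4D$ and $T_p\le T^*\le4T_p$.

Give each final cell $J$ the capacity $b_J=T^*u(J)$. With these capacities, every pattern in the lotteries has weight at most $1200$. Apply Corollary~\ref{cor:cells}, preserving the $D^*$ totals of the final cells. Only prefixes that cut a final cell $J$ are affected. Their coverage changes by at most $4800L^2b_J$, which is at most $L^3\sigma(S)$ for each $\pi$ used. Since $v^*\ge0$, the expected coverage of every prefix $S$ is still at least $|G|u(S)+2D^*-3L^{30}t$.

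At most $2D^*$ agents remain random. Each of them takes the safe pattern $\lfloor(1-\eps)z\rfloor$, where $z$ is her expected vector. This lowers the last bound by at most $2D^*+3\eps m$. The deficit is at most $3L^{30}t+1$.
\end{proof}

\section{Existence of a Compressed Instance}\label{sec:compress}

\paragraph{Overview.}
We now prove Theorem~\ref{thm:main}. We first show that one disposal suffices unless all costs are close to common multiples of one unit. In the remaining case we replace most chores by $n^{O(\log n)}$ tokens and apply Theorem~\ref{thm:list}.

\medskip
By (F3), $n$ disposals always suffice, so we assume that $n$ is large. We also assume that the chores form one list and that every $c_i(M)$ is positive, since an agent with $c_i(M)=0$ can take everything. Scale the costs so that $c_i(M)=nP$ for a common $P$ and $\min_ic_i(1)=1$. Let agent $n$ attain this minimum, and call her the \emph{hub}. By (F3), $P\le\mu_i\le P+c_i(1)$.

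\subsection{A Common Unit}

\begin{lemma}
If $\sum_j|c_i(j)-c_n(j)|>4n^2$ for some $i$, then no disposal is needed.
\end{lemma}
\begin{proof}
The set $X=\{j:c_i(j)<c_n(j)\}$ has $c_n(X)-c_i(X)>2n^2$. Give everyone $u$. Let $i$ take the hub's share of $X$ and give the hub a fraction $c_i(X)/(nP)$ of $u$. Agent $i$ still has cost $P$, and the hub has cost below $P-2n$. Round by (F3), and pass each other agent's first chore to the hub. All costs are now at most $P$.
\end{proof}

From now on all these sums are at most $4n^2$. In particular, $c_i(1)\le5n^2$. Put $\eta=n^{-2}$. A \emph{move} is a pair $(X,Y)$ of disjoint, possibly empty sets of chores. Its \emph{size} is $|c_n(X)-c_n(Y)|$.

\begin{lemma}
If there are $n^{12}$ disjoint moves with sizes in $[\eta/2,\eta]$, then one disposal suffices.
\end{lemma}
\begin{proof}
Group the moves into $n^7$ batches of $n^5$. By averaging, we can choose batches $Z_1,\dots,Z_{n-1}$ that avoid chore $1$ and each satisfy $c_n(Z)\le P/(2n)$ and $\sum_i\sum_{j\in Z}|c_i(j)-c_n(j)|\le\eta$. Let $Z_n$ be their union, and let $Y=M\setminus Z_n$. Give each agent $i\le n$ half of $Z_i$ and a fraction $(P-c_n(Z_i)/2)/c_n(Y)$ of $Y$. This is a fractional partition, and the absolute deviations of the loads from $P$ sum to at most $2n\eta$.

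Round $Y$ by (F3), choosing an outcome that does not raise the total load, and discard chore $1$. The total load is now at most $nP+2n\eta-1$, and each load is within $11n^2$ of $P$. For every move in $Z_i$ with $i<n$, agent $i$ takes one side and the hub takes the other. This lets $i$ vary her load by $n^3/5$ in either direction, in steps of at most $2\eta$. So she can reach $[P-2\eta,P]$. These choices raise the total load by at most $n\eta$. The hub is left with at most $P+5n\eta-1\le P$.
\end{proof}

\begin{lemma}
If there are no such moves, then $\sum_j\dist(c_n(j),\beta\Z)\le n^{O(\log n)}$ for some $\beta\ge\eta/4$.
\end{lemma}
\begin{proof}
Split the list by position modulo $n^{12}$. Some part $A$ contains no move with size in $[\eta/2,\eta]$. It suffices to bound the sum over $A$. Indeed, comparing each chore with the preceding member of $A$ shows that the full sum is at most $n^{12}$ times the sum over $A$, plus $2n^{12}$. We use the following observation.
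\begin{quote}
($*$) Disjoint moves in $A$, each of size at most $\eta$, have total size below $\eta/2$.
\end{quote}
Otherwise, merging them one by one, with their costlier sides together, would produce a size in $[\eta/2,\eta]$.

Let $H=\lceil(4/\eta)^{\log_2(4/\eta)}\rceil$. The \emph{value} of a chore is its $c_n$-cost rounded down to a multiple of $H^{-3}$. A value is \emph{common} if at least $H^4$ chores of $A$ have it. At most $2H^7$ chores of $A$ have other values. Each contributes at most $1$, so we ignore them.

Let $x$ be an integer combination of common values whose coefficients have $\ell_1$-norm at most $H$. Then $A$ contains $H^3$ disjoint moves with sizes within $H^{-2}$ of $|x|$. By ($*$), $|x|\le\eta/2$ implies $|x|\le2H^{-2}$.

If no common value exceeds $\eta/2$, then ($*$) applied to single chores finishes the proof with $\beta=1$. Otherwise let $b>\eta/2$ be a common value. While some common value $v$ has $\dist(v,b\Z)>\eta/2$, replace $b$ by this distance. Each step at least halves $b$, and multiplies the norm of its coefficients by at most $4/\eta$. There are fewer than $\log_2(2/\eta)$ steps. At the end the previous paragraph applies to every $\dist(v,b\Z)$. So each chore $j$ under consideration has an integer label $0\le k_j\le3/\eta$ with $|c_n(j)-k_jb|\le3H^{-2}$.

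By ($*$), the chores of label $0$ cost less than $\eta/2$ in total. Sort the others by $c_n(j)/k_j$. Cut them into an upper and a lower half whose total labels differ by at most $3/\eta$, and let $\beta\ge\eta/4$ be the ratio of a chore at the cut. Repeatedly form a move from $k'$ upper chores of some label $k$ and $k$ lower chores of some label $k'$. Its size is at most $\eta$, and it equals the sum of $|c_n(j)-k_j\beta|$ over its chores. When no such move is left, one half has fewer than $3/\eta$ chores of each label, so $O(\eta^{-3})$ chores remain in all. Now ($*$) gives the bound.
\end{proof}

Define the \emph{label} $k_j$ of every chore as a nearest integer to $c_n(j)/\beta$, breaking ties upward. Then $k_j\le5n^2$, and the chores of each label form an interval, called a \emph{class}. There is an integer $W$ with $n^{10}\le W\le n^{O(\log n)}$ such that
\begin{equation}\label{eq:W}
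\sum_j|c_i(j)-\beta k_j|\le W\qquad\text{for every agent }i.
\end{equation}
We call a quantity \emph{negligible} if it is $O(n^2/W^2)$. Such a quantity is below $1/W$.

\subsection{The Compressed Instance}

Let $R=W^5$. In a class with more than $4R$ chores, all but the first $2R$ and the last $2R$ are \emph{inner}. The $R$ chores that follow the inner ones are \emph{spare}. By \eqref{eq:W} and monotonicity,
\begin{equation}\label{eq:inner}
|c_i(j)-\beta k_j|\le W^{-4}\qquad\text{for every inner or spare chore }j.
\end{equation}
Inner chores of label $0$ form the \emph{dust}, and the other inner chores form the \emph{bulk}. The remaining $O(n^2R)$ chores form the \emph{core}. Let $S$ be the total label of the bulk.

If $S\le W^{20}$, add the bulk to the core, set $Q=W^{10}$ and $\ell_0=0$, and omit all steps below that concern the bulk. Otherwise, divide the labels of the bulk classes by their greatest common divisor, and multiply $\beta$ by it. Choose $Q\in[W^{10},W^{10}+n)$ so that $\ell_0=(S-Q)/n$ is an integer.

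Split each bulk chore $j$ into $k_j$ equal \emph{units}. Agent $i$ ranks the $S$ units from costliest to cheapest, and we identify rank $s$ with the interval $((s-1)/S,s/S]$. On this interval, let $r_i$ equal $S$ times the difference between the unit's cost and $\beta$. Write $r_i(y)=\int r_i\,dy$ for a measure $y$ on $[0,1]$, and identify a set with Lebesgue measure on it. The function $r_i$ is nonincreasing with $\int|r_i|\le W$. Hence
\begin{equation}\label{eq:r}
-W/(1-x)\le r_i(x)\le W/x .
\end{equation}
Let $x_0=W/S$. By \eqref{eq:inner}, $|r_i|$ has integral at most $W^{-3}$ over any set of measure at most $x_0$.

Let $q=W^7$ and $\theta=q/Q$. We define $Q$ \emph{bulk tokens}, each a measure of mass $1/Q$. The first $q$ are \emph{head tokens}, each uniform on $(x_0,\theta]$. Next come the \emph{slices}, which are the consecutive intervals of length $1/Q$ in $(\theta,1-\theta]$. The last $q$ are \emph{tail tokens}, each uniform on $(1-\theta,1]$. A head token has density at most $(1+1/q)/q$. Every token $y$ has $|r_i(y)|\le2W/q$.

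Let $\alpha=1/(10n)$, and call a slice \emph{central} if it lies in $[\alpha,1-\alpha]$. At most $2\alpha Q+2$ tokens are not central. By \eqref{eq:r}, any measure of mass $O(\theta)$ on $[\alpha,1-\alpha/2]$ has negligible $r_i$-value.

The compressed instance has the following three lists, with costs $c'_i$:
\begin{itemize}
\item the core chores, with their true costs;
\item $Q-n$ \emph{dust tokens}, each of cost $c_i(\text{dust})/Q$;
\item the bulk tokens, where token $y$ costs $\beta+r_i(y)\ge\beta/2$.
\end{itemize}
A set of $h$ bulk tokens will stand for chores of total label $\ell_0+h$. The threshold is $\mu'_i=\mu_i-\beta\ell_0+1/W$ if there is a bulk, and $\mu'_i=\mu_i$ otherwise.

Fix agent $i$. For each bulk label $k$, let $a_k$ be her cost for the first spare chore of that class. Her \emph{base label} $b$ is a bulk label minimizing $a_k/k$. For a bundle $B$ of her MMS partition, let $\ell(B)$ be the total label of its bulk chores, and let $\tilde U_B\subseteq[0,1]$ be the set of ranks of their units. Let $\rho_k(B)$ be the number of its bulk chores of label $k$, reduced modulo $b$. Removing that many chores of each label $k$ leaves a set of ranks $U_B\subseteq\tilde U_B$. Over all bundles, the removed measure is at most $n(5n^2)^3/S\le x_0$. Finally, put $\hat r=r_i-r_i(1-\alpha)$. This function is nonnegative to the left of $1-\alpha$ and nonpositive to the right.

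\begin{lemma}\label{lem:witness}
Agent $i$ can partition the compressed instance into $n$ witnesses of cost at most $\mu'_i$, one for each of her MMS bundles $B$. The witness of $B$ consists of the core chores of $B$, dust tokens costing no more than the dust in $B$, and a set $T_B$ of $\ell(B)-\ell_0$ bulk tokens. Deleting from $T_B$ at most $3q$ central slices and at most five other tokens leaves a set $T'_B$ with
\begin{equation}\label{eq:exact}
\hat r(T'_B)+5\,\hat r(\text{\rm tail token})\le\hat r(U_B).
\end{equation}
\end{lemma}
\begin{proof}
Rounding down each bundle's share of the dust cost makes room for all $Q-n$ dust tokens. We distribute the three kinds of bulk tokens separately. Numbers assigned in proportion to given quantities are rounded up or down, and if all the quantities are zero we use equal proportions.

Distribute the head tokens in proportion to $\hat r(U_B\cap[0,\theta])$. These quantities sum to at least $\hat r((x_0,\theta])$. After deleting up to two of its head tokens, $B$ therefore has head tokens of $\hat r$-value at most $\hat r(U_B\cap[0,\theta])$.

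Distribute the tail tokens in proportion to $-\hat r(\tilde U_B\cap(1-\theta,1])$. Together with one extra tail token, those of $B$ have $\hat r$-value at most $\hat r(U_B\cap(1-\theta,1])$.

Distribute the slices by applying (F3) to the fractional partition given by the sets $\tilde U_B$. Delete the first three slices of $B$. For every $x\le1-\theta$, the remaining ones have no more mass in $(\theta,x]$ than $U_B$ has. At $x=1-\theta$ they fall short by at most $4/Q$. Together with four extra tail tokens, they therefore have $\hat r$-value at most $\hat r(U_B\cap(\theta,1-\theta])$. Adding the three bounds gives \eqref{eq:exact} for this preliminary distribution.

Every MMS bundle has cost within $5n^3$ of $P$, and the core costs $O(n^4R)$. By \eqref{eq:W}, $|\ell(B)-S/n|\le W^6$. So the number of tokens given to $B$ is within $3q$ of $\ell(B)-\ell_0$, and these targets sum to $Q$. Each bundle has more than $3q$ central slices. Move central slices from bundles above their target to bundles below it. Giving away a central slice preserves \eqref{eq:exact}, and we leave received slices out of $T'_B$.

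The deleted and extra tokens have negligible values, and the masses of $T_B$ and $U_B$ differ by $O(\theta)$. So \eqref{eq:r} and \eqref{eq:exact} show that $r_i(T_B)$ exceeds $r_i(\tilde U_B)$ by at most a negligible amount. The witness therefore costs at most $\mu'_i$.
\end{proof}

\subsection{Recovering the Chores}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The compressed instance has $n^{O(\log n)}$ items. Apply Theorem~\ref{thm:list} to agents $1,\dots,n-1$. In each list, set aside positions $2n,3n,\dots$ for the hub. Chore $1$ is in the core, so the items set aside have $c'_n$-cost at most
\begin{equation}\label{eq:hub}
P-\beta\ell_0-1/n+1/W .
\end{equation}
A prefix of length $j$ contains at most $(n-1)j/n+2$ other items. By (F2), after deleting at most $K=\tO(n^{1/3})$ of those from each list, the rest splits into sets $X_1,\dots,X_{n-1}$ dominated by admissible patterns. We discard the deleted core chores. The deleted tokens go to the hub.

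\emph{Core and dust.} Each agent keeps her core chores. An agent $i<n$ with $s$ dust tokens receives an $s/Q$ fraction of the dust, and the hub receives the rest. Round by (F3), and pass each other agent's first dust chore to the hub. The dust of each $i<n$ costs no more than her dust tokens. The dust of the hub costs at most a negligible amount more than hers. If there is no bulk, \eqref{eq:hub} finishes the proof. So assume there is a bulk.

\emph{Two cases.} Let $h_i$ be the number of bulk tokens in $X_i$. From $c'_i(X_i)\le\mu'_i$ and $\mu_i\le P+5n^2$ we get $h_i\le Q/n+W^6$. These numbers sum to at least $(n-1)Q/n-K$, so $|h_i-Q/n|\le q$.

Call $i$ \emph{exact} if $X_i$ is dominated by the witness of some $B$ and $h_i=|T_B|$. Otherwise $X_i$ is dominated by a safe pattern, or by a witness with more bulk tokens. There are at most $3Q$ items and $\mu'_i\ge\beta Q/(2n)$, so in this case
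\begin{equation}\label{eq:slack}
c'_i(X_i)\le\mu'_i-\beta/(6n^4)\le\mu'_i-2/W .
\end{equation}

\emph{From tokens to measures.} Let $b$ be the base label of $i$. If $i$ is exact, let $\rho_k=\rho_k(B)$. Match her bulk tokens to $T_B$ in order, and keep those matched to $T'_B$. If she is not exact, keep all her bulk tokens, and choose $0\le\rho_k<b$ with $\sum_kk\rho_k\equiv\ell_0+h_i\pmod b$. This is possible because the bulk labels have greatest common divisor $1$. In both cases $\ell_i=\ell_0+h_i-\sum_kk\rho_k$ is a multiple of $b$, and $|\ell_i/S-1/n|\le1/Q$.

Delete $2q$ more central slices from her tokens. From the tokens set aside for the hub, add five tail tokens, and then enough mass in $[1-\alpha,1-\alpha/2]$ to reach total mass $\ell_i/S$. This last amount lies between $0$ and $7\theta$, so the hub has enough for all agents. Call the resulting measure $y_i$.

If $i$ is exact, \eqref{eq:exact} and the signs of $\hat r$ give $\hat r(y_i)\le\hat r(U_B)$. The two masses are equal, so $r_i(y_i)\le r_i(U_B)$. If she is not exact, $r_i(y_i)$ differs negligibly from the $r_i$-value of her bulk tokens. In both cases all but five of the deleted tokens lie to the right of $\alpha$. By \eqref{eq:r}, $r_n(y_i)$ is therefore at least the $r_n$-value of her bulk tokens minus $O(n/W^2)$.

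The hub has a head token, so $\sum_{i<n}y_i$ has density at most $1$. Let $y_n$ be Lebesgue measure minus this sum. The total $r_n$-value of all bulk tokens differs negligibly from $\int r_n$. Hence $r_n(y_n)$ exceeds the $r_n$-value of the hub's bulk tokens by at most a negligible amount.

\emph{From measures to chores.} The measures $y_1,\dots,y_n$ form a fractional partition of the ranks. Assign each rank at random accordingly, apply the ordering reduction to the units, and take expectations. This gives a fractional partition of the bulk. Each $i<n$ gets total label $\ell_i$ at cost at most $\beta\ell_i+r_i(y_i)$, and the analogous bound holds for the hub.

Round each class by (F3). In each class, agent $i<n$ passes her first chore to the hub, and then fewer than $b$ further chores so that her count is a multiple of $b$. Let $\Delta_k\in[0,b+1]$ be her fractional count minus her final count in class $k$. Her final set is dominated by her fractional share, and every inner chore of the class costs her at least $a_k$. So she has saved at least $\sum_k\Delta_ka_k$.

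Her missing label $\sum_kk\Delta_k$ is a multiple of $b$. Replace it by spare chores of label $b$. By the choice of $b$, these cost no more than she saved. Finally, give her $\rho_k$ spare chores of each label $k$. Fewer than $W$ spare chores are needed in total. We take them from the hub, who holds at least $R/n-2$ in each bulk class.

\emph{Costs.} For an exact agent, the chores that replace her bulk tokens cost at most $\beta\ell_i+r_i(U_B)+\sum_k\rho_ka_k$. This is at most the cost of the bulk in $B$. Her total cost is thus at most $c_i(B)\le\mu_i$. By \eqref{eq:inner} and \eqref{eq:slack}, any other agent $i<n$ has cost at most $c'_i(X_i)+\beta\ell_0+1/W\le\mu_i$.

For the hub, the label of her bulk minus the label of the spare chores she gave away is $S-\sum_{i<n}(\ell_0+h_i)$. This equals $\ell_0$ plus her number of bulk tokens. By \eqref{eq:inner}, the rounding and the $O(W)$ transferred chores change her sum of the terms $c_n(j)-\beta k_j$ negligibly. Her cost is therefore at most $\beta\ell_0+1/W$ plus the $c'_n$-cost of her compressed items. By \eqref{eq:hub}, this is at most $P+K\beta$. She discards $2K$ of her bulk chores, each of cost at least $\beta/2$, and is left with cost at most $P\le\mu_n$.

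At most $3K=\tO(n^{1/3})$ chores have been discarded.
\end{proof}

\section{Conclusion and Future Directions}

We showed that $\tO(n^{1/3})$ disposals suffice for exact MMS with nonnegative additive costs, for any number of chores. The exponent comes from two losses in the flat case: about $t$ agents remain unrounded, and restricting to light patterns costs about $n/t^2$, up to logarithmic factors. We do not prove a matching lower bound, and we do not know whether polylogarithmically many disposals suffice. The compression in Section~\ref{sec:compress} does not depend on the exponent, so a better exponent in Theorem~\ref{thm:list} would carry over to Theorem~\ref{thm:main}. Finding such an allocation in polynomial time is also left open.

\section*{Declaration for the Use of AI}
This paper, including its proofs, was produced by an AI system. It has not been refereed or formally verified.

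\end{document}
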